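\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}

\title{\Large Design-consistent statistical learning under arbitrary sampling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-14mm}
\emph{Abstract:} The subsampling Rao-Blackwell method of Sanguiao Sande and Zhang (2021) turns any prediction algorithm into a design-unbiased estimator of a population mean. Under unequal probability sampling, its delete-one version is known to be consistent given three conditions, one of which, $p$-stability, already asks for consistent estimation of the mean of the fitted values. We remove this condition. For an arbitrary fixed-size design, the estimator is consistent for every stable predictor with bounded mean squared error if and only if its weights consistently estimate the known population size. Moreover, its mean absolute error is at most $8\sigma(\epsilon^{1/2}+n^{-1/2})+4\gamma$, where $\epsilon$ is the expected relative shortfall of the estimated population size, $\sigma$ bounds the root mean squared prediction error and $\gamma$ measures instability. No regularity of the design is assumed, and each term is of the best possible order.

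\bigskip \noindent
\emph{Keywords:} Rao-Blackwellisation, leave-one-out, stability conditions, unequal probability sampling

\section{Introduction}

Machine-learning (ML) predictors are increasingly used for model-assisted estimation in survey sampling (Breidt and Opsomer, 2017). Sanguiao Sande and Zhang (2021), hereafter SZ, showed how to use them without design bias. One trains the predictor on a subsample, corrects its total by the weighted errors of the remaining sample units, and averages over the subsamples. This is the \emph{subsampling Rao-Blackwell (SRB)} method. The \emph{delete-one RB} method is the case where one unit is held out at a time.

Consistency is less well understood. The general result of SZ, their Theorem 2, rests on three conditions. The predictor must change little when a unit is deleted ($q$-stability). The delete-one weights must estimate the mean of $y$ consistently (leave-one-out or LOO-consistency). The same weights must also estimate the mean of the fitted values consistently ($p$-stability). The last condition contains the main difficulty of the problem, because the fitted values and the weights depend on the same sample, and it has to be verified for each pair of algorithm and design.

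We show that the design and the algorithm can be checked separately, and that the check on the design involves one number. Let $\widehat{N}^*$ be the sum of the delete-one weights, which estimates the population size $N$, and let $\epsilon$ be the expectation of $(1-\widehat{N}^*/N)_+$. Theorem 1 states that the delete-one RB estimator is consistent for all stable predictors with bounded mean squared error \emph{if and only if} $\epsilon\rightarrow 0$. Thus $p$-stability becomes a conclusion, and LOO-consistency is needed only for $y\equiv 1$. Stability is needed only on average. Theorem 2 gives the finite-sample bound stated in the abstract, for every design of fixed size $n$, and Theorem 3 shows that this bound is sharp up to a constant factor. We assume nothing about the inclusion probabilities, the sampling fraction or the dependence between the sample indicators.

The proofs combine three existing ideas. The first is to express the estimation error through the operation of swapping a sample unit for another unit. This is a fixed-size analogue of the Georgii-Nguyen-Zessin formula for point processes (Nguyen and Zessin, 1979), where $\widehat{N}^*$ corresponds to the diagnostic of Stoyan and Grabarnik (1991); see Decreusefond and Vasseur (2018) for a related use of Markov generators. The second is the calculation of the variance of a leave-one-out average by removing two units, which goes back to Rogers and Wagner (1978). The third is interpolation along a semigroup, as in the inequality of Kallman and Rota (1970). What joins them here is the following observation. When $\epsilon$ is small, many sample units can be replaced by randomly drawn ones with hardly any change of the design, and the replacements can be analysed as a simple random sample.

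Section \ref{linear} introduces the swap representation and treats the estimator without an assisting model. Section \ref{non-linear} reviews the earlier results on ML predictors, and establishes the characterisation and the error bound. Section \ref{worst} gives the matching lower bounds. Section \ref{summary} contains some closing remarks.

\section{Consistent linear estimation} \label{linear}

In this section we show that delete-one weights which are consistent for one suitable positive variable are consistent for all bounded variables.

\subsection{Delete-one RB method}

Let $U$ be a population of $N$ units with fixed values $(x_k,y_k)$. Let $Y=\sum_{k\in U}y_k$ and $\bar{Y}=Y/N$. Let the design $p(s)$ be any probability distribution on the subsets of size $n$, where $2\leq n<N$. Limits are taken along any sequence of populations and designs with $n\rightarrow\infty$. For a vector $v$ on $U$, write
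\[
\bar{v}=\frac{1}{N}\sum_{k\in U}v_k, \qquad \|v\|_1=\frac{1}{N}\sum_{k\in U}|v_k|, \qquad \|v\|_2^2=\frac{1}{N}\sum_{k\in U}v_k^2 .
\]

Let $s_j=s\setminus\{j\}$ and $t+k=t\cup\{k\}$. Suppose that one unit is deleted from $s$ at random. The probability of the resulting training set $t$, and the conditional probability that $j$ was deleted given the training set $s_j$, are
\[
p_1(t)=\frac{1}{n}\sum_{k\notin t}p(t+k) \qquad\text{and}\qquad \pi_{2j}=\frac{p(s)}{n\,p_1(s_j)} .
\]
We denote expectation over $s\sim p$ by $E_p$, and over $t\sim p_1$ by $E_1$.

Let $\mu(x,t)$ be the predictor given by a model or algorithm $M$ trained on $t$, with any random seed held fixed. We take it to be defined for all sets of size $n-1$ or $n$. Let $e_k(t)=y_k-\mu(x_k,t)$. The delete-one RB estimator of SZ is
\begin{equation}\label{RB}
\widehat{Y}_M^*=\frac{1}{n}\sum_{j\in s}\Big\{\sum_{i\in s_j}y_i+\sum_{k\notin s_j}\mu(x_k,s_j)+\frac{e_j(s_j)}{\pi_{2j}}\Big\}.
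\end{equation}
It is unbiased if all $p(s)$ are positive, although we shall not assume this. Its error for the mean, $\widehat{Y}_M^*/N-\bar{Y}$, is equal to
\begin{equation}\label{error}
R_e(s)=\frac{1}{nN}\sum_{j\in s}\Big\{\frac{e_j(s_j)}{\pi_{2j}}-\sum_{k\notin s_j}e_k(s_j)\Big\}.
\end{equation}
We use \eqref{error} for any array $e=\{e_k(t)\}$, and regard a vector as an array that does not depend on $t$. When $\mu\equiv 0$, the estimator is linear, and we write it as
\[
\widehat{Y}^*=\frac{1}{n}\sum_{j\in s}\widehat{N}_j y_j \qquad\text{where}\quad \widehat{N}_j=n-1+\frac{1}{\pi_{2j}} .
\]
Applying it to the constant vector $\one$ gives $\widehat{N}^*=\sum_{j\in s}\widehat{N}_j/n$. We define the \emph{shortfall} of the design as
\[
\epsilon=E_p\big(1-\widehat{N}^*/N\big)_+ .
\]

\paragraph{Example: Simple random sampling (SRS)} Here $\pi_{2j}=1/(N-n+1)$, so that $\widehat{N}_j=N$ and $\epsilon=0$. A bounded change of the sample probabilities can destroy this property. Let $x_k=\pm1$ with population total $0$ or $1$, let $\chi(s)=\prod_{i\in s}x_i$, and let $p(s)\propto 1+\chi(s)/2$. Then $1/\pi_{2j}=\{N+O(n)\}/\{1+\chi(s)/2\}$. If $n/N\rightarrow 0$, the ratio $\widehat{N}^*/N$ is always close to $2$ or $2/3$, and the estimator is unbiased but inconsistent.

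\subsection{Estimation error and swapping}

For a function $F$ defined on \emph{all} the subsets of size $n$, let
\[
D_eF(s)=\frac{1}{nN}\sum_{j\in s}\sum_{k\notin s_j}e_k(s_j)\big\{F(s_j+k)-F(s)\big\}
\qquad\text{and}\qquad \Lambda(e)=\sup_{|F|\leq 1}E_p(D_eF).
\]
Notice that $\Lambda$ is a seminorm in $e$, and that it is convex in $p$.

\paragraph{\em Proposition 1} For any array $e$, we have $E_p|R_e|\leq\Lambda(e)\leq 2E_1\|e(t)\|_1$. For any vector $z\geq 0$, we have $E_p(R_z)\leq 0$ and $\Lambda(z)=2E_p(-R_z)_+$. In particular, $\Lambda(\one)=2\epsilon$.

\medskip\noindent
\emph{Proof:} Collecting the coefficient of each $F(s)$ gives $E_p(D_eF)=\sum_s\nu_e(s)F(s)$, where
\begin{equation}\label{nu}
\nu_e(s)=\frac{1}{N}\sum_{j\in s}\Big\{p_1(s_j)e_j(s_j)-\frac{p(s)}{n}\sum_{k\notin s_j}e_k(s_j)\Big\}.
\end{equation}
Hence $\Lambda(e)=\sum_s|\nu_e(s)|$. The first inequality holds because $\nu_e(s)=p(s)R_e(s)$ whenever $p(s)>0$. The second holds because $|D_eF(s)|\leq 2\sum_{j\in s}\|e(s_j)\|_1/n$. Next, taking $F\equiv 1$ shows that $\sum_s\nu_z(s)=0$, so that $\Lambda(z)$ is twice the total negative part of $\nu_z$. The remaining claims follow, since $\nu_z(s)\geq 0$ whenever $p(s)=0$. $\square$

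\subsection{One variable is enough} \label{one}

We call a positive vector $z$ a \emph{size variable} if, when scaled to have total $Z=N$, it satisfies $\|z\|_2=O(1)$ and $\|1/z\|_1=O(1)$. We always use this scaling. Then $R_z=\widehat{Z}^*/Z-1\geq -1$, and Proposition 1 yields
\begin{equation}\label{equiv}
\widehat{Z}^*/Z\toP 1 \quad\Longleftrightarrow\quad \Lambda(z)\rightarrow 0 .
\end{equation}

Define the \emph{swap chain} of $z$ as follows. Draw $S_0\sim p$ and list its units in $n$ positions. Independently of $S_0$ and of each other, draw positions $I_1,I_2,\ldots$ uniformly from $\{1,\ldots,n\}$, and units $K_1,K_2,\ldots$ with $\Pr(K_l=k)=z_k/N$. At step $l$, let $T_l$ be $S_{l-1}$ without the unit in position $I_l$. If $K_l\notin T_l$, put $K_l$ in that position, so that $S_l=T_l+K_l$. Otherwise let $S_l=S_{l-1}$.

Writing $\Delta_l=F(S_l)-F(S_{l-1})$, we have
\begin{equation}\label{chain}
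D_eF(S_{l-1})=E\Big(\frac{e_{K_l}(T_l)}{z_{K_l}}\,\Delta_l\,\Big|\,S_{l-1}\Big).
\end{equation}
In particular, the sets $S_l$ form a Markov chain with transition operator $F\mapsto F+D_zF$. This operator does not increase $\max|F|$, so for every function $F$ and every $l\geq1$,
\begin{equation}\label{drift}
\big|EF(S_l)-EF(S_{l-1})\big|\leq\Lambda(z)\max|F| .
\end{equation}

\paragraph{\em Proposition 2} Let $|F|\leq 1$. Let $v$ be a vector with all $|v_k|\leq 1$, which may depend on $S_0$. For every $r\geq 1$,
\begin{equation}\label{exch}
\Big|E\Big\{\Big(\frac{v_{K_r}}{z_{K_r}}-\bar{v}\Big)\Delta_r\Big\}\Big|
\leq\|1/z\|_1^{1/2}\Big(\frac{1}{\sqrt{r}}+r\|z\|_2\sqrt{\frac{2}{n}}\Big).
\end{equation}

\noindent
\emph{Proof:} Condition on the listed sample $S_0$. The variables $\xi_l=v_{K_l}/z_{K_l}-\bar{v}$ are independent and identically distributed (IID), with mean zero and variance at most $\|1/z\|_1$. Since $\xi_r$ is independent of $S_{r-1}$, only $E\{\xi_rF(S_r)\}$ needs to be bounded.

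Let $J_l$ be the unit that initially occupies position $I_l$. Let $\mathcal{G}$ be the event that the $2r$ units $J_1,\ldots,J_r,K_1,\ldots,K_r$ are distinct. Since $\|z\|_2\geq 1$,
\[
\Pr(\mathcal{G}^c)\leq\binom{r}{2}\frac{1}{n}+\frac{r^2}{n}+\binom{r}{2}\frac{\|z\|_2^2}{N}\leq\frac{2r^2\|z\|_2^2}{n}.
\]
By the Cauchy-Schwarz inequality, the contribution of $\mathcal{G}^c$ is at most the second term in \eqref{exch}. On $\mathcal{G}$, step $l$ replaces $J_l$ by $K_l$ if $K_l\notin S_0$, and does nothing otherwise. Thus $1_{\mathcal{G}}F(S_r)$ is a symmetric function of the IID pairs $(I_l,K_l)$, $l\leq r$, and
\[
\big|E\{\xi_r1_{\mathcal{G}}F(S_r)\}\big|=\Big|E\Big\{1_{\mathcal{G}}F(S_r)\,\frac{1}{r}\sum_{l=1}^r\xi_l\Big\}\Big|\leq\Big(\frac{\|1/z\|_1}{r}\Big)^{1/2}. \qquad\square
\]

\paragraph{\em Proposition 3} If $\widehat{Z}^*/Z\toP 1$ for one size variable $z$, then $\Lambda(v)\rightarrow 0$ uniformly over the fixed vectors $v$ with all $|v_k|\leq 1$. In particular, $\epsilon\rightarrow 0$.

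\medskip\noindent
\emph{Proof:} Let $|F|\leq 1$, so that $|D_vF|\leq 2$. By \eqref{drift} and \eqref{chain},
\[
E_p(D_vF)\leq E\{D_vF(S_{r-1})\}+2(r-1)\Lambda(z)\leq E\Big\{\Big(\frac{v_{K_r}}{z_{K_r}}-\bar{v}\Big)\Delta_r\Big\}+2r\Lambda(z).
\]
Apply \eqref{equiv} and \eqref{exch}, letting first $n\rightarrow\infty$ and then $r\rightarrow\infty$. $\square$

\paragraph{Example: Unequal probability sampling} Let $p(s)\propto\psi(s)\prod_{j\in s}z_j$, where $\psi>0$ and $z$ is a size variable. Then $z_j/\pi_{2j}=\sum_{k\notin s_j}z_k\psi(s_j+k)/\psi(s)$, so that
\[
\big|\widehat{Z}^*/Z-1\big|\leq\max_{j\in s,\,k\notin s}\big|\psi(s_j+k)/\psi(s)-1\big| .
\]
The right-hand side is zero for conditional Poisson sampling, where $\psi\equiv 1$. The design of Sampford (1967) with inclusion probabilities $\pi_k$ has $z_k\propto\pi_k/(1-\pi_k)$ and $\psi(s)=\sum_{j\in s}(1-\pi_j)$, and the right-hand side is $O(1/n)$ if the $\pi_k$ are bounded away from one. In both cases $\epsilon\rightarrow 0$ by Proposition 3.

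By convexity, $\epsilon\rightarrow 0$ also for a mixture of two such designs. For instance, split $U$ into two halves, and let a fair coin decide which half receives twice the odds of the other in conditional Poisson sampling, where $n/N\rightarrow 0$. All the inclusion probabilities are then equal, but the sample share of the first half is close to $1/3$ or $2/3$. Thus $\epsilon\rightarrow0$ is possible even when the Horvitz-Thompson estimator is inconsistent.

\section{Consistent non-linear learning} \label{non-linear}

We now allow the errors $e_k(t)$ to depend on the training set through an arbitrary algorithm.

\subsection{Design consistency}

SZ call the predictor $q$-stable if $\mu(x_k,s_j)-\mu(x_k,s)\toP 0$. We read this, as their proofs use it, uniformly in $j\in s$ and $k\in U$. They call it $p$-stable if
\begin{equation}\label{p-stable}
\frac{1}{n}\sum_{j\in s}\frac{\widehat{N}_j}{N}\mu(x_j,s)-\frac{1}{N}\sum_{k\in U}\mu(x_k,s)\toP 0 .
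\end{equation}
They avoid \eqref{p-stable} only under SRS, where their Theorem 1 assumes bounded errors and stability under two successive deletions. Later work on the SRB method (Zhang et al., 2025; Zhang et al., 2026) concerns unbiased prediction and unbiased assessment of its error. We know of no subsequent consistency theorem for \eqref{RB} under a general design.

More is known for other estimators, under structural conditions on the design. Dagdoug et al. (2023) treat random forests, given bounds on the inclusion probabilities and the covariances of the sample indicators. An et al. (2026) obtain asymptotic normality of cross-fitted estimators when the learner converges to a deterministic limit, given conditionally independent folds and similar bounds. Sinai et al. (2026) obtain it for model classes of restricted complexity, under strongly Rayleigh designs with inclusion probabilities bounded away from zero and one. These conclusions are stronger than consistency, but the conditions are sufficient ones for particular classes of designs. Our aim is a condition that is exact among all fixed-size designs.

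Let $d_j(s)=\|e(s_j)-e(s)\|_1$ be the mean absolute change of the predictions over $U$ when $j$ is deleted. We say that the predictor is \emph{$q$-stable on average} if
\begin{equation}\label{stable}
\Gamma(s)=\frac{1}{n}\sum_{j\in s}\Big(1+\frac{\widehat{N}_j}{N}\Big)\min\{1,d_j(s)\}\toP 0 .
\end{equation}
This follows from $q$-stability under any design, since $E_p(\widehat{N}^*)\leq N$ by Proposition 1. We also require a bounded mean squared prediction error,
\begin{equation}\label{moment}
E_1\|e(t)\|_2^2=O(1).
\end{equation}
Some condition of this kind is unavoidable once \eqref{p-stable} is dropped. To see this, take SRS with $n/N\rightarrow 0$ and $y\equiv 0$, and a fixed predictor equal to $N$ at one unit and zero elsewhere. Then $\widehat{Y}_M^*/N\toP 1$.

\paragraph{\emph{Theorem 1:}} For any sequence of fixed-size designs with $n\rightarrow\infty$, the following statements are equivalent.
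\begin{itemize}
\item[(a)] $\widehat{N}^*/N\toP 1$, that is, $\epsilon\rightarrow 0$.
\item[(b)] $\widehat{Z}^*/Z\toP 1$ for some size variable $z$.
\item[(c)] $E_p|\widehat{Y}_M^*/N-\bar{Y}|\rightarrow 0$ for every $y$ and every predictor satisfying \eqref{stable} and \eqref{moment}.
\end{itemize}
When they hold, every $q$-stable predictor with $E_1\|\mu(\cdot,t)\|_2^2=O(1)$ is $p$-stable.

\medskip\noindent
\emph{Proof:} Statement (c) implies (a) on taking $y\equiv 1$ and $\mu\equiv 0$. Clearly (a) implies (b), and (b) implies (a) by Proposition 3. Assume (a). We shall prove that $\Lambda(e)\rightarrow 0$ for any array $e$ satisfying \eqref{stable} and \eqref{moment}, which gives (c) by Proposition 1.

Suppose first that all entries of $e$ lie in $[-1,1]$, so that $d_j\leq 2\min(1,d_j)$. Since $\Gamma\leq 2+R_{\one}$, we have $E_p(\Gamma)\leq E_p\min(\Gamma,2)+2\epsilon\rightarrow 0$. Run the swap chain of $z=\one$, and let
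\[
\delta_l=\|e(S_{l-1})-e(T_l)\|_1+1_{\{K_l\notin T_l\}}\|e(T_l)-e(S_l)\|_1 .
\]
For the first step,
\[
E(\delta_1)=E_p\Big\{\frac{1}{n}\sum_{j\in s}d_j(s)\Big\}+\frac{1}{N}\sum_s\sum_{j\in s}p_1(s_j)d_j(s).
\]
If $p(s)>0$, then $p_1(s_j)\leq p(s)\widehat{N}_j/n$. If $p(s)=0$, then $\sum_{j\in s}p_1(s_j)/N=\nu_{\one}(s)$ by \eqref{nu}, and these nonnegative terms sum to at most $\Lambda(\one)/2=\epsilon$. Hence $E(\delta_1)\leq 2E_p(\Gamma)+2\epsilon\rightarrow 0$. Now $E(\delta_l\mid S_{l-1})$ is the same function of $S_{l-1}$ for every $l$, with values in $[0,4]$. By \eqref{drift}, $E(\delta_l)\rightarrow 0$ for each fixed $l$. Both $\|e(S_l)-e(S_0)\|_1$ and $\|e(T_l)-e(S_0)\|_1$ are at most $\delta_1+\cdots+\delta_l$, so for each fixed $l$,
\begin{equation}\label{freeze}
E\|e(S_l)-e(S_0)\|_1\rightarrow 0 \qquad\text{and}\qquad E\|e(T_l)-e(S_0)\|_1\rightarrow 0 .
\end{equation}

Fix $r$. Let $v=e(S_0)$ and $b(s)=\sum_{k\in U}e_k(s)/N$, so that $\bar{v}=b(S_0)$. Uniformly over $|F|\leq 1$,
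\begin{align*}
E_p(D_eF)&=E\{e_{K_r}(T_r)\Delta_r\}+o(1) &&\text{by \eqref{chain} and \eqref{drift}}\\
&=E(v_{K_r}\Delta_r)+o(1) &&\text{by \eqref{freeze}}\\
&\leq E\{b(S_0)\Delta_r\}+r^{-1/2}+o(1) &&\text{by \eqref{exch}}\\
&=E\{b(S_r)F(S_r)-b(S_{r-1})F(S_{r-1})\}+r^{-1/2}+o(1) &&\text{by \eqref{freeze}}\\
&=r^{-1/2}+o(1) &&\text{by \eqref{drift}.}
\end{align*}
The second line uses that $K_r$ is uniform on $U$ and independent of $(S_0,T_r)$. As $r$ is arbitrary, $\Lambda(e)\rightarrow 0$.

For general $e$, let $e^B$ be the array with entries clipped to $[-B,B]$, where $B\geq 1$ is fixed. Clipping does not increase $d_j$, so the argument above applies to $e^B/B$, and $\Lambda(e^B)\rightarrow 0$. By Proposition 1, $\Lambda(e-e^B)\leq 2E_1\|e(t)\|_2^2/B$. Letting $B\rightarrow\infty$ proves that $\Lambda(e)\rightarrow 0$.

Finally, apply this result to the array $e_k(t)=\mu(x_k,t)$, which gives $R_e\toP 0$. Replacing each $\mu(x_k,s_j)$ in \eqref{error} by $\mu(x_k,s)$ produces the left-hand side of \eqref{p-stable}. The change is at most $(1+\widehat{N}^*/N)\max_{j,k}|\mu(x_k,s_j)-\mu(x_k,s)|$, which is $o_p(1)$ under $q$-stability. $\square$

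\bigskip
Notice that $z$ may be the survey variable itself, if this is a size variable, in which case (b) is the LOO-consistency assumed by SZ. Under SRS, (a) always holds, so that neither the second deletion nor the boundedness of the errors is needed.

\paragraph{Example: Nearest neighbours} Let all $|y_k|\leq B$. Let $\mu(x,t)$ be the mean of $y$ over the $\ell$ units of $t$ nearest to $x$, with ties broken by a fixed ordering of $U$, for any $1\leq\ell<n$. Deleting $j$ affects $\mu(x,s)$ only if $j$ is one of these $\ell$ units, and then by at most $2B/\ell$. Thus $\sum_{j\in s}d_j(s)\leq 2B$, and
\[
\Gamma(s)\leq\frac{2B}{n}+2B\max_{j\in s}\frac{\widehat{N}_j}{nN}.
\]
The coefficient of $v_j$ in the linear form $R_v(s)$ is $\widehat{N}_j/(nN)-1/N$. The average of $|R_v(s)|$ over $v\in\{-1,1\}^U$ is at least the largest absolute coefficient, so the maximum above is $o_p(1)$ under (a), by Propositions 1 and 3. The estimator is therefore consistent whenever $\epsilon\rightarrow 0$, whatever the features and the choice of $\ell$. This includes $\ell=1$, which in general is not $q$-stable and has no deterministic limit.

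\subsection{Error bound: SRS}

For a finite-sample result we measure the errors and the instability uniformly, by
\[
\sigma=\max_{|t|=n-1}\|e(t)\|_2 \qquad\text{and}\qquad \gamma=\max_{|s|=n}\,\max_{i,j\in s}\|\mu(\cdot,s_i)-\mu(\cdot,s_j)\|_2 .
\]
The latter is a version of the uniform stability of Bousquet and Elisseeff (2002). For IID data and bounded losses, a second-moment bound of order $1/n+\gamma^2$ is due to Feldman and Vondr\'{a}k (2018). We need an analogue for SRS in which part of the sample is held fixed.

Let $m=N-n+1$ and $\kappa=m/N$. For $|t|=n-1$, split the errors outside $t$ into
\[
\bar{e}(t)=\frac{1}{m}\sum_{k\notin t}e_k(t) \qquad\text{and}\qquad \tilde{e}_k(t)=e_k(t)-\bar{e}(t).
\]
Both $\bar{e}(t)^2$ and $\sum_{k\notin t}\tilde{e}_k(t)^2/m$ are at most $\sigma^2/\kappa$.

\paragraph{\em Proposition 4} Let $a$ be a fixed set of $n-r$ units, where $1\leq r\leq n$. Let $s$ consist of $a$ and an SRS of $r$ units from $U\setminus a$. Then
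\[
E\Big\{\frac{1}{r}\sum_{j\in s\setminus a}\tilde{e}_j(s_j)\Big\}^2\leq\frac{1}{\kappa}\Big(\frac{\sigma^2}{r}+\frac{\sigma^2}{m}+\gamma^2\Big).
\]

\noindent
\emph{Proof:} Draw the $r$ units one by one. Given the other draws, each draw $j$ is uniform on $U\setminus s_j$, so each squared term has expectation at most $\sigma^2/\kappa$. It suffices to bound the expectation of each cross term by $(\sigma^2/m+\gamma^2)/\kappa$.

Consider two draws $i$ and $j$, and condition on $c=s\setminus\{i,j\}$. Then $(i,j)$ is a uniform ordered pair of distinct units of $V=U\setminus c$, where $|V|=m+1$. For a function $f(i,j)$, write $f^{\top}(i,j)=f(j,i)$, and call $f$ centred if $\sum_{i\in V\setminus\{j\}}f(i,j)=0$ for every $j$. The function $h(i,j)=\tilde{e}_i(c+j)$ is centred, and the cross term is $E(hh^{\top})$.

Fix $j_0\in V$, and let $u$ be the vector $e(c+j_0)$ minus its mean over $V$. Let $h_0(i,j)=u_i+u_j/m$, which is $u_i$ minus the mean of $u$ over $V\setminus\{j\}$. Let $h_1=h-h_0$. Both $h_0$ and $h_1$ are centred. Moreover, $h_1(\cdot,j)$ is $e(c+j)-e(c+j_0)$ minus its mean over $V\setminus\{j\}$, so that $E(h_1^2)\leq\gamma^2/\kappa$. Any centred $f$ satisfies $E(fu_j)=0$, and hence
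\[
E(fh_0^{\top})=\frac{1}{m}E(fu_i)=\frac{1}{m}E(fh_0).
\]
Using this for $f=h_0$ and $f=h_1$, together with $E(h_0h_1^{\top})=E(h_1h_0^{\top})$, we obtain
\[
E(hh^{\top})=\frac{E(h_0^2)+2E(h_0h_1)}{m}+E(h_1h_1^{\top})\leq\frac{E(h^2)}{m}+E(h_1^2)\leq\frac{1}{\kappa}\Big(\frac{\sigma^2}{m}+\gamma^2\Big). \quad\square
\]

\subsection{Error bound: Unequal probability sampling}

To transfer Proposition 4 to a general design, we use an exact relation between swapping and subsampling. For a function $G$ on the sets of a given size, let $WG(a)$ be its expected value after deleting a random unit of $a$ and adding a random unit from outside the reduced set, possibly the one just deleted. On the sets of size $n$ we have $D_{\one}F=\kappa(WF-F)$. By Proposition 1, the number $\eta=\epsilon/\kappa$ satisfies $\eta\leq 1$ and
\begin{equation}\label{eta}
|E_p(WF-F)|\leq 2\eta\max|F| .
\end{equation}
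For $G$ defined on the sets of size $n-r$, let $A_rG(s)$ be its mean over the subsets of $s$ of that size. The next identity is a form of the standard commutation relation for the Bernoulli-Laplace chain (cf.\ Diaconis and Shahshahani, 1987).

\paragraph{\em Proposition 5} For $1\leq r<n$,
\[
A_rWG-A_rG=\frac{nm}{(n-r)(m+r)}\,\big(WA_rG-A_rG\big).
\]

\noindent
\emph{Proof:} Each of $A_rWG(s)$ and $WA_rG(s)$ is the expectation of $G(a)$ for a random set $a$ with at most one unit outside $s$. In both cases the law of $a$ is invariant under permutations of $s$ and of $U\setminus s$. Each is therefore equal to $A_rG(s)+\alpha\{G^+(s)-A_rG(s)\}$, where $\alpha=\Pr(a\not\subset s)$ and $G^+(s)$ is the mean of $G$ over the sets with exactly one unit outside $s$. In the first case $\alpha=(m-1)/(m+r)$, and in the second $\alpha=(m-1)(n-r)/(mn)$. $\square$

\paragraph{\emph{Theorem 2:}} For every design of fixed size $n$, every $y$ and every predictor,
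\[
E_p\big|\widehat{Y}_M^*/N-\bar{Y}\big|\leq 8\sigma\Big(\sqrt{\epsilon}+\frac{1}{\sqrt{n}}\Big)+4\gamma .
\]

\noindent
\emph{Proof:} By Proposition 1, it suffices to bound $\Lambda(\tilde{e})+\Lambda(\bar{e})$, where $\bar{e}$ is viewed as an array that is constant in $k$. Let $|F|\leq 1$.

We begin with $\tilde{e}$. For $|t|=n-1$, let $g(t)=\sum_{k\notin t}\tilde{e}_k(t)F(t+k)/m$. For $|a|=n-r$, let $G_r(a)$ be the mean of $g(t)$ over $t\supset a$, and let $g_r=A_rG_r$. Since $\sum_{k\notin t}\tilde{e}_k(t)=0$, we have $D_{\tilde{e}}F=\kappa g_1$. With $s$ drawn as in Proposition 4,
\[
G_r(a)=E\Big\{F(s)\,\frac{1}{r}\sum_{j\in s\setminus a}\tilde{e}_j(s_j)\Big\},
\]
because both sides average $\tilde{e}_k(t)F(t+k)$ uniformly over the pairs $t\supset a$, $k\notin t$. It follows that
\[
\max|g_r|\leq\beta_r=\kappa^{-1/2}\big(\sigma r^{-1/2}+\gamma'\big) \qquad\text{where}\quad \gamma'=\gamma+\sigma m^{-1/2}.
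\]
Next, $G_{l+1}(a)$ is the mean of $G_l(a+k)$ over $k\notin a$, so that $g_{l+1}=A_lWG_l$. For $l\leq n/2$, Proposition 5 and \eqref{eta} give
\[
|E_p(g_{l+1}-g_l)|\leq 2\,|E_p(Wg_l-g_l)|\leq 4\eta\beta_l .
\]
Let $\tau=\min\{n/2,\,1/(8\eta)\}$ and $r=\lceil\tau\rceil$, so that $r-1<\tau\leq r$. Summing over $l<r$ and using $\sum_{l<r}l^{-1/2}\leq 2\sqrt{\tau}$, we obtain
\[
\kappa E_p(g_1)\leq\kappa\beta_r+4\kappa\eta\sum_{l<r}\beta_l
\leq\sqrt{\kappa}\,\Big\{\sigma\big(\tau^{-1/2}+8\eta\tau^{1/2}\big)+\gamma'(1+4\eta\tau)\Big\}.
\]
Here $\tau^{-1/2}\leq\sqrt{2/n}+\sqrt{8\eta}$, $8\eta\tau^{1/2}\leq\sqrt{8\eta}$ and $4\eta\tau\leq 1/2$. Since $\kappa\eta=\epsilon$ and $\kappa\leq 1$,
\begin{equation}\label{part1}
\Lambda(\tilde{e})\leq 4\sqrt{2}\,\sigma\sqrt{\epsilon}+\sigma\sqrt{\frac{2}{n}}+\frac{3}{2}\Big(\gamma+\frac{\sigma}{\sqrt{N}}\Big).
\end{equation}

We turn to $\bar{e}$. We have $\kappa\bar{e}(s_j)=\{e_j(s_j)+\sum_{k\notin s}e_k(s_j)\}/N$ and $|e_j(s_j)|\leq\sigma\sqrt{N}$. Hence, for all $i,j\in s$,
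\[
\kappa\,|\bar{e}(s_i)-\bar{e}(s_j)|\leq\gamma+2\sigma/\sqrt{N}.
\]
The same bound holds for $\kappa|\bar{e}(s_i)-\phi(s)|$, where $\phi(s)=\sum_{j\in s}\bar{e}(s_j)/n$. In the definition of $D_{\bar{e}}F(s)$, replace $\bar{e}(s_j)$ by $\phi(s_j+k)$ where it multiplies $F(s_j+k)$, and by $\phi(s)$ where it multiplies $F(s)$. This shows that
\[
\big|D_{\bar{e}}F-\kappa\{W(\phi F)-\phi F\}\big|\leq 2\gamma+4\sigma/\sqrt{N}.
\]
Since $|\phi|\leq\sigma/\sqrt{\kappa}$ and $\eta\sqrt{\kappa}\leq\sqrt{\epsilon}$, we obtain from \eqref{eta} that
\begin{equation}\label{part2}
\Lambda(\bar{e})\leq 2\sigma\sqrt{\epsilon}+2\gamma+4\sigma/\sqrt{N}.
\end{equation}
Add \eqref{part1} and \eqref{part2}, and use $N>n$. $\square$

\bigskip
The bound extends to other sizes of the training set. Let $t$ be an SRS of $n'-1$ units from $s$, where $2\leq n'<n$. The corresponding SRB estimator is the average over $t\subset s$ of
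\[
\sum_{i\in t}y_i+\sum_{k\notin t}\mu(x_k,t)+\sum_{j\in s\setminus t}\frac{e_j(t)}{\Pr(j\in s\mid t)} .
\]

\paragraph{\em Proposition 6} Theorem 2 holds for this estimator with $(n,\epsilon)$ replaced by $(n',\,n\epsilon/n')$, and with $\sigma$ and $\gamma$ defined over training sets of size $n'-1$.

\medskip\noindent
\emph{Proof:} Draw $j$ at random from $s\setminus t$. Then $s'=t+j$ is an SRS of size $n'$ from $s$; let $p'$ be its unconditional design. The delete-one probabilities of $p'$ are $\Pr(j\in s\mid t)/(n-n'+1)$. The SRB estimator is therefore the conditional expectation, given $s$, of the estimator \eqref{RB} based on $s'$ and $p'$, and its mean absolute error is no larger. Let $D_{\one}'$ and $\epsilon'$ refer to $p'$. Proposition 5 with $r=n-n'$ reads $A_rD_{\one}'G=(n/n')D_{\one}A_rG$. Taking $E_p$ and the supremum over $|G|\leq 1$ gives $\epsilon'\leq n\epsilon/n'$. Now apply Theorem 2 to $p'$. $\square$

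\section{Worst cases} \label{worst}

We now show that each term in Theorem 2 is needed. The first two are needed even if one is free to use any other estimator.

\paragraph{\emph{Theorem 3:}} Let $N\geq 4n$, $0\leq\epsilon_0<1$ and $0\leq\gamma_0\leq 1$.
\begin{itemize}
\item[(i)] There is a design with all $p(s)>0$ and $\epsilon\leq\epsilon_0$, under which every estimator $\hat{\theta}$ satisfies
\[
\max_{y\in\{-1,0,1\}^U}E_p|\hat{\theta}-\bar{Y}|\geq\frac{1}{12}\max\Big(\sqrt{\epsilon_0},\frac{1}{\sqrt{n}}\Big).
\]
\item[(ii)] Under SRS, there are a population and a predictor with $\sigma\leq 1$ and $\gamma\leq\gamma_0$, such that $|\widehat{Y}_M^*/N-\bar{Y}|\geq 3\gamma_0/8$ for every sample.
\end{itemize}

\noindent
\emph{Proof:} (i) Fix a set $s^{\circ}$ of size $n$. If $\epsilon_0=0$, take SRS. Otherwise, start from $s^{\circ}$ and apply the swap $W$ a random number $L$ of times, where $\Pr(L=l)=\epsilon_0(1-\epsilon_0)^l$ for $l\geq 0$. Every sample has positive probability. We have $E_p(F)=\epsilon_0F(s^{\circ})+(1-\epsilon_0)E_p(WF)$, so that $E_p(WF-F)\leq 2\epsilon_0$ for $|F|\leq 1$. Hence $\epsilon\leq\epsilon_0$. In either case, $H=|s\setminus s^{\circ}|$ satisfies $E_p(H)\leq h=\min(n,1/\epsilon_0)$.

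We use Le Cam's two-point argument. Let $\delta=1/(4\sqrt{h})\leq 1/4$, and draw a fair sign $\omega$. Let $y_k=0$ on $s^{\circ}$, and let the other $y_k$ be conditionally independent signs with mean $\omega\delta$. The sample is drawn independently of $(\omega,y)$. Let $Q_{\omega}$ be the law of the data $\{(k,y_k):k\in s\}$ given $\omega$. The Kullback-Leibler divergence between $Q_+$ and $Q_-$ is
\[
E_p(H)\,\delta\log\frac{1+\delta}{1-\delta}\leq\frac{2h\delta^2}{1-\delta}\leq\frac{1}{6},
\]
so their total variation distance is below $1/3$ by Pinsker's inequality. Given $\omega$ and the data, the conditional mean of $\bar{Y}$ is
\[
c_{\omega}=\frac{1}{N}\sum_{k\in s}y_k+\omega\delta\,\frac{N-n-H}{N},
\]
and $c_+-c_-\geq\delta$ since $n+H\leq N/2$. By Jensen's inequality, with the sums taken over all possible data,
\[
E|\hat{\theta}-\bar{Y}|\geq\frac{1}{2}\sum\big(Q_+|\hat{\theta}-c_+|+Q_-|\hat{\theta}-c_-|\big)\geq\frac{\delta}{2}\sum\min(Q_+,Q_-)\geq\frac{\delta}{3}=\frac{1}{12\sqrt{h}} .
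\]
The maximum over $y$ is at least this average.

(ii) We use a parity rule, a familiar kind of counterexample for leave-one-out estimates (cf.\ Kearns and Ron, 1999). Let $y\equiv 0$, and let $x_k=\pm1$ with total $X\in\{0,1\}$. Let $\mu(x,t)=-\frac{1}{2}\gamma_0\,x\prod_{i\in t}x_i$, so that $\sigma\leq 1$ and $\gamma\leq\gamma_0$. With $\chi=\prod_{i\in s}x_i$ and $u=\sum_{i\in s}x_i$, we have $e_k(s_j)=\frac{1}{2}\gamma_0\chi x_jx_k$, and \eqref{error} gives
\[
R_e(s)=\frac{\gamma_0\chi}{2N}\Big\{N-n+\frac{u(u-X)}{n}\Big\}.
\]
The claim follows, because $u(u-X)\geq 0$ for every integer $u$. $\square$

\bigskip
Part (i) applies in particular to \eqref{RB} with $\mu\equiv 0$. Together with Theorem 2, this determines the largest mean absolute error of the delete-one RB estimator over all designs and predictors with $\epsilon\leq\epsilon_0$, $\sigma\leq 1$ and $\gamma\leq\gamma_0$. For $N\geq 4n$, it lies between $1/36$ and $8$ times $\sqrt{\epsilon_0}+n^{-1/2}+\gamma_0$.

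\section{Summary remarks} \label{summary}

A design supports consistent delete-one learning with all stable predictors of bounded mean squared error exactly when its delete-one weights recover the population size. The shortfall $\epsilon$ involves neither the survey variable nor the algorithm. Provided the $\pi_{2j}$ can be computed, it can be evaluated by simulating the design before any data are collected.

The condition also identifies designs for which \eqref{RB} should not be used as it stands. With fixed stratum sample sizes, for instance, the training set reveals the stratum of the deleted unit, and $\widehat{N}^*$ falls short of $N$ on average. The estimator should then be formed within each stratum. If the strata are sampled independently, Theorem 2 applies to each of them conditionally on the others.

Some questions remain. Theorem 2 is sharp over the class of designs with a given shortfall, but it may be conservative for a particular design. It would be useful to know whether $\epsilon$ can be replaced there by the shortfall for any size variable, as it can in Theorem 1. We have not treated approximate values of $\pi_{2j}$, limit distributions or variance estimation.

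\end{document}
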